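# Which Derivatives Does Higher-Order Certification Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order certification enlarges the safety region of a Gaussian-smoothed classifier by using its derivatives at the input, and it is exact when every derivative is supplied. These derivatives are the coordinates of the base classifier in an orthogonal basis, which suggests that none can be spared.

We show that most of them can, and we determine the cost of omitting any set of orders. 1) For every set of derivative orders, finite or infinite, we bound the worst-case gap between the certified and the true class probability from above and below. The two bounds are given by one explicit formula with different absolute constants. 2) As a consequence, a quarter of the orders suffices for exact certification, and no smaller fraction does. A periodic selection needs half: the orders $0,1,4,5,8,9,\dots$ up to $k$ leave a gap of $\Theta(1/\log k)$. 3) For hard-label classifiers whose boundary is transversal to the coordinate axes, the absolute values of the partial derivatives give the exact $\ell_p$ radius for every $p$, at almost every input and in every dimension.

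## 1 Introduction

A small change to an input can alter the prediction of a deep network. This motivates certifying a *safety region* on which the prediction provably stays fixed. Randomized smoothing [1, 2] provides such regions for any base classifier $f$ by passing to its Gaussian average $g$.

The standard certificate uses only the value $g(x)$. Mohapatra et al. [3] proposed using the derivatives of $g$ at $x$ as well. They solved the first-order case and showed that derivatives of all orders recover the true safety region, because $g$ is analytic. They left the choice of the best local information to future work.

Their exactness result uses every partial derivative of every order, with its sign. Yet each order is costly to obtain, and already at first order their estimators return only norms of the gradient. We therefore ask: *which derivatives does exact certification need, and how much is lost by skipping the others?*

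The derivatives of $g$ at $x$ are, up to scaling, the Hermite coefficients of $f$. For a general square-integrable $f$, no coefficient says anything about another. A classifier is bounded, however, and this ties its coefficients together. Our contributions are the following.

1. We determine the worst-case gap of the certificate built from an arbitrary set of orders (Theorem 1). At distance $\sigma r$ it behaves like $(r/T)^j$, where $j$ is the first skipped order and $T$ is an explicit integral. Even and odd orders are treated separately. The constants do not depend on the set or the dimension.
2. We characterize the sets of orders that give exact certificates (Corollary 1) and the distance that any set can certify (Corollary 2). We also show that one directional derivative per order determines $g$ in any dimension (Corollary 3).
3. We use the borderline case of this characterization to show that, for transversal hard-label classifiers, exact $\ell_p$ certification needs no signs (Theorem 2). Transversality cannot be dropped, and Frobenius norms of the derivative tensors are not enough.

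These results concern the information carried by the derivatives. We make no claim about the sampling cost of estimating them.

## 2 Background and Related Works

### 2.1 Related Works

**Certificates Beyond Zeroth Order.** Gradient-based certificates were introduced in [3] and concurrently by Levine et al. [4]. Zhang and Frank [5] extended them to regression. Ettedgui et al. [6] and Li et al. [7] instead obtain extra information by probing $f$ with further noise distributions. We know of no work on certificates that skip derivative orders.

**Müntz-Type Theorems.** The closest mathematical work is a theorem of Fuchs [8]. For a separated positive sequence $(\lambda_n)$, the functions $t^{\lambda_n}e^{-t}$ are complete in $L^2(0,\infty)$ if and only if
$$\int_1^\infty \exp\Big(2\sum_{\lambda_n<r}\frac1{\lambda_n}\Big)\frac{dr}{r^2}=\infty .$$
Mandelbrojt [9] and Malliavin [10] studied smooth functions determined by a subsequence of their derivatives. Anderson and Binmore [11] applied such closure theorems to entire functions with gaps.

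The condition in Corollary 1(a) is Fuchs's condition for the halved orders, and we use his canonical product and the Mellin transform method of this literature. Those are uniqueness theorems. Our contribution is a two-sided estimate that holds uniformly over all sets of orders, including finite ones. It plays the role that Müntz–Jackson theorems [12] play on a compact interval. Koehler and Wu [13] give quantitative results under Carleman's condition when all degrees up to $k$ are used.

**Sign Retrieval.** Comparing the supports of a sum and a difference is the standard first step in real phase retrieval [14]. Thakur [15] recovered real bandlimited functions from unsigned samples at twice the Nyquist rate, and a similar twofold redundancy underlies Theorem 2. In dimension $d$ it leaves up to $3^d$ signs undetermined, which we resolve using the jumps of a hard-label classifier.

### 2.2 Preliminaries and Notations

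We use the top-class-versus-rest reduction of [3]. Let $\mathcal F$ be the set of measurable $f:\mathbb R^d\to[0,1]$, and call $f$ *hard-label* if its values lie in $\{0,1\}$. With $\mu=\mathcal N(0,\sigma^2I)$, let $\mathcal G=\{f\star\mu: f\in\mathcal F\}$. The true safety region of $g=f\star\mu$ at $x$ is $\{\delta: g(x+\delta)>1/2\}$.

We write $\gamma$ for the standard Gaussian measure, $W$ for a standard Gaussian variable or vector, and $\mathrm{He}_n$ for the monic Hermite polynomials. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $A\asymp B$ means $cB\le A\le CB$.

## 3 Certification From an Arbitrary Set of Orders

Let $\Lambda\subset\{0,1,2,\dots\}$ contain $0$. Given the full derivative tensors of the orders in $\Lambda$, the framework of [3] certifies the perturbations $\delta$ with $\mathbf p^\Lambda_x(x+\delta)>1/2$, where
$$\mathbf p_x^\Lambda(y)=\inf\{h(y): h\in\mathcal G,\ \nabla^nh(x)=\nabla^ng(x)\text{ for all }n\in\Lambda\}.$$
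We measure its quality by the *worst-case gap*
$$\Delta_\Lambda(r)=\sup_{f\in\mathcal F}\ \sup_{\|\delta\|_2\le\sigma r}\ \big[g(x+\delta)-\mathbf p_x^\Lambda(x+\delta)\big].$$
All proofs are in the appendix.

### 3.1 The Worst-Case Gap

**Definition 1 (Reach).** For a set $\Gamma$ of positive integers of one parity, put
$$w_\Gamma(t)=\exp\Big(-4\sum_{n\in\Gamma,\ n\le t}\frac1n\Big),\qquad T(\Gamma)=\Big(\int_0^\infty w_\Gamma(t)\,dt\Big)^{1/2},\qquad j(\Gamma)=\min\Gamma .$$
Let $\Gamma_e$ and $\Gamma_o$ be the even and the odd orders *not* in $\Lambda$. The *reach* of $\Lambda$ is $T_\Lambda=\min\{T(\Gamma_e),T(\Gamma_o)\}\in[1,\infty]$.

**Theorem 1 (Gap of an Arbitrary Set of Orders).** *There are absolute constants $c,C>0$ such that for all $d$, $\sigma$, $\Lambda$ and $r>0$,*
$$c\max_{\Gamma\in\{\Gamma_e,\Gamma_o\}}\min\Big\{1,\frac{cr}{T(\Gamma)}\Big\}^{j(\Gamma)}\ \le\ \Delta_\Lambda(r)\ \le\sum_{\Gamma\in\{\Gamma_e,\Gamma_o\}}\min\Big\{1,\frac{Cr}{T(\Gamma)}\Big\}^{j(\Gamma)} .$$
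*A term with $T(\Gamma)=\infty$ is read as zero. The gap is unchanged if the true classifier $f$ is required to be hard-label.*

The theorem rests on two statements in one variable. Let $\mathcal U(\Gamma)$ be the set of functions $u=\phi\star\gamma$, with $\phi:\mathbb R\to[-1,1]$, whose Taylor series has the form $u(t)=\sum_{n\in\Gamma}a_nt^n$. These are the differences between two classifiers that are visible only at the orders in $\Gamma$.

**Proposition 1.** *Every $u\in\mathcal U(\Gamma)$ satisfies $|a_n|\le(C/T(\Gamma))^n$ for all $n\in\Gamma$. In particular, $\mathcal U(\Gamma)=\{0\}$ if $T(\Gamma)=\infty$.*

**Proposition 2.** *If $T=T(\Gamma)$ is finite and $j=j(\Gamma)$, then some $u\in\mathcal U(\Gamma)$ satisfies $|a_j|\ge(c/T)^j$ and $\max_{0\le t\le CT}|u(t)|\ge c$.*

**Discussion.** By $L^1$–$L^\infty$ duality, $\Delta_\Lambda(r)$ is the largest $L^1(\gamma)$ distance from $e^{tW-t^2/2}$, $|t|\le r$, to the span of $\{\mathrm{He}_n:n\in\Lambda\}$. Theorem 1 is thus a Müntz–Jackson theorem for Hermite polynomials. Table 1 evaluates it on examples. Skipping a single order does not affect the limit, but it slows the convergence from superexponential to polynomial.

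**Table 1:** Reach and gap for fixed $r$ as $k\to\infty$. Constants in the second row depend on $j$.

| Orders $n\le k$ that are used | Reach | Worst-case gap |
|---|---|---|
| all (baseline) | $\Theta(\sqrt k)$ | $\big(\Theta(r/\sqrt k)\big)^{k+1}$ |
| all but one fixed order $j\ge1$ | $\Theta(\sqrt k)$ | $\Theta\big((r/\sqrt k)^j\big)$ |
| $n\equiv0,1\pmod 3$ | $\Theta(k^{1/6})$ | $\Theta(r^2/k^{1/3})$ |
| $n\equiv0,1\pmod 4$ | $\Theta(\sqrt{\log k})$ | $\Theta(r^2/\log k)$ |
| $n\equiv0\pmod 3$ | $\Theta(1)$ | $\Theta(\min\{1,r\})$ |

### 3.2 Consequences for Certification

Call $\Lambda$ *complete* if $\Delta_{\Lambda\cap[0,k]}(r)\to0$ as $k\to\infty$ for every $r$. A complete set certifies the true safety region of every classifier.

**Corollary 1 (Complete Sets of Orders).**

*(a) $\Lambda$ is complete if and only if $T_\Lambda=\infty$.*

*(b) A periodic set is complete if and only if it contains at least half of the even orders and at least half of the odd orders. If each positive order is kept independently with probability $\theta$, the set is almost surely complete for $\theta\ge1/2$ and almost surely incomplete otherwise.*

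*(c) There is a complete set of density $1/4$. No set of upper density below $1/4$ is complete.*

**Corollary 2 (Certified Radius).** *If $\varepsilon>0$, $g(x+\delta)\ge1/2+\varepsilon$ and $\|\delta\|_2\le c\,\varepsilon\sigma T_\Lambda$, then $\delta$ is certified. Conversely, some constant $f\in\mathcal F$ has infinite true radius and certified $\ell_2$ radius at most $C\sigma T_\Lambda$. Moreover $T_\Lambda\le C\sqrt{|\Lambda|}$, so among sets of a given size the lowest orders have the largest reach, up to a constant factor.*

**Corollary 3 (One Number per Order).** *For every $d$ there are unit vectors $v_1,v_2,\dots\in\mathbb R^d$ such that every $g\in\mathcal G$ is determined by $g(x)$ and the directional derivatives $\partial_{v_n}^ng(x)$, $n\ge1$.*

## 4 Certification From Magnitudes

The first-order $\ell_1$, $\ell_2$, $\ell_\infty$ and color-channel radii of [3] depend on the gradient only through the numbers $|\partial_ig(x)|$. We now show that such unsigned information can still give exact radii in the limit.

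For $J\subset\{1,\dots,d\}$, let $R_J$ negate the coordinates in $J$. Call a hard-label $f$ *transversal* if the boundary of $\{f=1\}$ meets every axis-parallel line in a set of length zero. This holds if the boundary lies in finitely many hyperplanes, none parallel to an axis. In particular, every ReLU network is almost surely transversal in a random orthonormal basis.

**Theorem 2 (Exact Radii Without Signs).** *Let $f$ be hard-label and transversal. For almost every $x$ with $g(x)>1/2$, the following hold.*

*(a) If $h\in\mathcal G$ and $|\partial^\alpha h(x)|=|\partial^\alpha g(x)|$ for every multi-index $\alpha$, then there is a set $J$ such that $h(x+\delta)=g(x+R_J\delta)$ for all $\delta$.*

*(b) Let $K$ be a compact subset of the true safety region that is invariant under every $R_J$. Then there is a finite $k$ such that the numbers $|\partial^\alpha g(x)|$ with $|\alpha|\le k$, known to within $1/k$, certify $K$.*

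Part (b) covers all $\ell_p$ balls, $1\le p\le\infty$, and their restrictions to coordinate subspaces. All the corresponding certified radii therefore converge to the true ones.

**Discussion.** In one variable, $g-h$ vanishes at the orders where the signs agree, and $g+h$ vanishes at the others. However a parity class is split in two, one part has $T=\infty$. The divergence may be only logarithmic, so the borderline case of Proposition 1 is essential. Appendix D shows that the conclusion fails for an axis-parallel XOR classifier, and that it fails for a transversal classifier if only the norms $\|\nabla^ng(x)\|_F$ are known.

## 5 Conclusion and Future Work

The Taylor series of a smoothed classifier is redundant, and one integral measures what any set of its orders is worth in the worst case. Three quarters of the orders can be skipped without changing the limiting certificate, at the price of slower convergence.

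We have not optimized the constants in Theorem 1, and Theorem 2 gives no bound on $k$. It would also be useful to treat arbitrary sets of multi-indices and smoothing measures other than the Gaussian.

## Broader Impact

This work is theoretical. Exactness in the limit does not make a certificate affordable: some complete sets in Table 1 converge only logarithmically. A certificate also guarantees only that a prediction is stable, and a stable prediction can be wrong.

# Appendix

## A Mathematical Preliminaries

Throughout, $z=\xi+i\eta$ is a complex variable.

**Smoothing on the Line.** If $u=\phi\star\gamma$ and $|\phi|\le1$, then $u^{(n)}(t)=\mathbb E[\phi(t+W)\mathrm{He}_n(W)]$. By Cauchy–Schwarz,
$$|u^{(n)}(t)|\le\sqrt{n!}\qquad(t\in\mathbb R),\tag{1}$$
so $u$ extends to an entire function.

**The Weight.** If $P$ is the set of all positive even integers, or of all positive odd integers, then
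$$\Big|\sum_{n\in P,\ n\le t}\frac1n-\frac12\log t\Big|\le1\qquad(t\ge1).\tag{2}$$
For $\Gamma\subset P$, the weight $w=w_\Gamma$ is non-increasing and at most $1$. Also $w(1)\ge e^{-4}$, and (2) gives
$$s^2w(s)\ge c\,t^2w(t)\qquad(1\le t\le s).\tag{3}$$

**Potential Theory.** We use the maximum principle, harmonic measure and Green's functions as in [16].

**Lemma 1.** *Let $D=\{\xi>0,\ |z|<4r\}$ and $0<a<r$. Let $V\ge0$ be superharmonic on $D$, with $V\ge a$ on the segment $I=\{a+i\eta:2r\le\eta\le3r\}$. Then $V(z)\ge ca\xi/r$ for all $z\in D$ with $|z|\le r$.*

*Proof.* The square $[a,a+r]\times[2r,3r]$ lies in $D$ and has $I$ as a side. Let $z_0$ be its center. The harmonic measure of $I$ in the square is at least $c$ on the disc $|z-z_0|\le r/4$, so $V\ge ca$ on this disc. The Green's function $G$ of $D$ with pole $z_0$ is at most $C$ on the boundary of the disc. Hence $V\ge caG$ outside the disc.

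It remains to show that $G\ge c\xi/r$ for $|z|\le r$. Rescale so that $r=1$. Then $z_0$ ranges over a compact subset of $D\cap\{|z|>2\}$. By odd reflection, $G$ is harmonic on $|z|<2$. The ratio $G/\xi$ is jointly continuous in $(z,z_0)$ and positive there, using Hopf's lemma on the axis. Compactness gives the bound. ∎

**Fuchs's Product.** Let $Z\subset[1/2,\infty)$ be a set whose points are at least $2$ apart. Define
$$H_Z(z)=\prod_{\lambda\in Z}\frac{\lambda-z}{\lambda+z}\,e^{2z/\lambda},\qquad \Psi_Z(t)=\exp\Big(2\sum_{\lambda\in Z,\ \lambda\le t}\frac1\lambda\Big).$$
The factors are $1+O(|z|^3/\lambda^3)$ for large $\lambda$, so $H_Z$ is holomorphic for $\xi>-1/2$, with simple zeros on $Z$. The following estimates go back to [8]. We prove them to confirm that the constants do not depend on $Z$.

**Lemma 2.** *(a) $|H_Z(z)|\le(C\Psi_Z(|z|))^\xi$ for $\xi\ge0$. (b) $|H_Z(s)|\ge(c\Psi_Z(s))^s$ for real $s\ge1/2$ at distance at least $1/2$ from $Z$.*

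*Proof.* (a) The logarithm of the modulus of one factor is
$$\frac{2\xi}\lambda-\operatorname{artanh}\frac{2\lambda\xi}{\lambda^2+|z|^2}\ \le\ \frac{2\xi}{\lambda}\cdot\frac{|z|^2}{\lambda^2+|z|^2}.$$
The terms with $\lambda\le|z|$ sum to at most $\xi\log\Psi_Z(|z|)$. The others sum to at most $2\xi|z|^2\sum_{\lambda>|z|}\lambda^{-3}\le C\xi$.

(b) For $\lambda>2s$ the logarithm of the factor is at least $-(s/\lambda)^3$, and these terms sum to at least $-s$. Suppose that $N$ points of $Z$ are at most $2s$. The $l$-th nearest to $s$ is at distance at least $l/2$, so
$$\prod_{\lambda\le2s}\frac{|\lambda-s|}{\lambda+s}\ge\frac{N!}{(6s)^N}\ge e^{-6s}.$$
Their exponential factors contribute at least $\Psi_Z(s)^s$. ∎

## B Proofs for Certification From an Arbitrary Set of Orders

Fix $\Gamma$ and write $w,T,j$ for $w_\Gamma,T(\Gamma),j(\Gamma)$.

### B.1 The Upper Bound

The maximum principle on a single half-disc controls only $\sup_r rw(r)$. The next lemma adds up the contributions of all scales, and so controls $\int w$. Call $z$ *regular* if its distance from $\mathbb Z+\frac12$ is at least $1/4$.

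**Lemma 3.** *Let $K,L\ge1$, and let $F$ be holomorphic on a neighborhood of $\{\xi\ge0\}$. Suppose that*

*(i) $|F(i\eta)|\le1$ for all real $\eta$;*

*(ii) $|F(s)|\ge K^{-s}$ for some $s\in(0,3L^2]$;*

*(iii) for all regular $z$ with $\xi\ge0$ and $|z|\ge L^2$,*
$$|F(z)|\le\Big(\frac{KL^2(1+\xi)}{|z|^2w(|z|)}\Big)^{\xi/2}.$$

*Then $T\le C_KL$, where $C_K$ depends only on $K$.*

*Proof.* Constants in this proof may depend on $K$. Put
$$M(r)=\sup\{\xi^{-1}\log|F(z)|:\xi>0,\ |z|\le r\},\qquad r_0=\lceil3L^2\rceil .$$
The function $M$ is non-decreasing, and $M(r)\ge-\log K$ for $r\ge r_0$ by (ii).

Fix an integer $r\ge r_0$ and let $b=b(r)=c\,rw(r)/L^2$, with $c$ small. By (iii) and (3),
$$\log|F(z)|\le\frac\xi2\log\frac{\max\{1,\xi\}}{rb}\qquad\text{for regular }z\text{ with }r\le|z|\le4r.\tag{4}$$
Every point with $|z|=4r$ is regular. Thus $\log|F|\le\frac\xi2\log(4/b)$ on the boundary of the half-disc $D$ of radius $4r$, and hence inside it. So $M:=M(4r)\le\frac12\log(4/b)$, and
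$$a:=rb\,e^{2M-2}\le4e^{-2}r<r .$$

If $a<1$, then $b<e^{2-2M}/r\le C/r$.

If $a\ge1$, then (4) gives $\log|F|\le a(M-1)$ on the segment $I$ of Lemma 1. The function $V=M\xi-\log|F|$ is nonnegative and superharmonic on $D$, and it is at least $a$ on $I$. Lemma 1 yields $M(r)\le M-ca/r$. Therefore
$$e^{-2M(r)}\ge e^{-2M}(1+2ca/r)\ge e^{-2M}+cb .$$

In both cases,
$$b(r)\le C\big(e^{-2M(r)}-e^{-2M(4r)}\big)+C/r .$$
Sum this over $r_l=4^lr_0$, $l\ge0$. The differences telescope to at most $K^2$, so $\sum_lb(r_l)\le C$. Since $w$ is non-increasing and at most $1$,
$$T^2\le r_0+\sum_l3r_lw(r_l)\le CL^2.\qquad∎$$

**Proof of Proposition 1.** Assume $u\ne0$. By (1), $|a_n|^{1/n}\le\min\{1,\sqrt{e/n}\}$. Hence
$$1/L:=\max_n|a_n|^{1/n}$$
is attained at some $n_*\in\Gamma$, with $L\ge1$ and $n_*\le eL^2$. We must show that $T\le CL$. Summing the Taylor series for $t\le L/2$, and using $|u|\le1$ otherwise, gives
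$$|u(t)|\le\min\{1,2t/L\}\qquad(t\ge0).\tag{5}$$

*Step 1: the Mellin transform.* For $v$ equal to $u$ or one of its derivatives, define
$$m_v(z)=\int_1^\infty v(t)\,t^{-z-3/2}\,dt+\sum_{n\ge0}\frac{v^{(n)}(0)}{n!\,(n-\frac12-z)} .$$
This is meromorphic for $\xi>-1/2$. The poles of $m_u$ are simple and lie in $Z=\Gamma-\frac12$, with residue $-a_n$ at $n-\frac12$. Since $u(0)=0$, we have $m_u(z)=\int_0^\infty u(t)t^{-z-3/2}dt$ on the imaginary axis. So (5) gives
$$|m_u(i\eta)|\le CL^{-1/2}.\tag{6}$$

*Step 2: growth in the half-plane.* For $\xi>1/2$ we have $m_{v'}(z-1)=(z+\frac12)m_v(z)$. Indeed, integration by parts produces the boundary term $-v(1)$, and the series produces $+v(1)$. With $k=\lfloor\xi\rfloor$ it follows that
$$m_u(z)=m_{u^{(k)}}(z-k)\Big/\prod_{l=0}^{k-1}\big(z+\tfrac12-l\big).$$
Let $z$ be regular with $\xi>0$. By (1) and $(k+n)!\le2^{k+n}k!\,n!$,
$$|m_{u^{(k)}}(z-k)|\le2\sqrt{k!}+4\sum_{n\ge0}\frac{\sqrt{(k+n)!}}{n!}\le C\,(2+2\xi)^{k/2}.$$
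Also $|z+\frac12-l|\ge|z|(\xi-l)/\xi$, so the product has modulus at least $|z|^kk!/\xi^k\ge|z|^ke^{-\xi}$. Put $\varrho=\sqrt{2+2\xi}/|z|$. Since $0\le\xi-k<1$, we have $\varrho^k\le(1+|z|)\varrho^\xi$. Hence
$$|m_u(z)|\le C(1+|z|)\Big(\frac{C\sqrt{1+\xi}}{|z|}\Big)^{\xi}.\tag{7}$$

*Step 3: removing the poles.* For a small absolute constant $c_0$, let
$$F(z)=c_0\,L^{z+1/2}\,\frac{m_u(z)H_Z(z)}{(1+z)^2},$$
which is holomorphic for $\xi>-1/2$. We check the hypotheses of Lemma 3 with an absolute $K$.

Hypothesis (i) follows from (6) and Lemma 2(a).

For (ii), take $s=n_*-\frac12\in[\frac12,3L^2]$. Since $L^{n_*}|a_{n_*}|=1$, Lemma 2(b) gives
$$|F(s)|=\frac{c_0|H_Z'(s)|}{(1+s)^2}=\frac{c_0e^2\,|H_{Z\setminus\{s\}}(s)|}{2s(1+s)^2}\ge c^s .$$

For (iii), note that $\Psi_Z(t)\le Cw(t)^{-1/2}$, because $\sum_n\big(\frac1{n-1/2}-\frac1n\big)$ converges. Also $L^{1/2}(1+|z|)/|1+z|^2\le2$ when $|z|\ge L^2$. Now combine (7) with Lemma 2(a).

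Lemma 3 gives $T\le CL$. ∎

### B.2 The Lower Bound

**Proof of Proposition 2.** We construct the Fourier transform of $u$ by prescribing its moments. Let
$$Z=\{n+1: n\ge0,\ n\text{ has the parity of }\Gamma,\ n\notin\Gamma\}.$$
By (2), $\Psi_Z(t)\asymp t\sqrt{w(t)}$ for $t\ge1$.

For $t\ge1$ put $S(t)=\int_t^\infty w$ and $\kappa=w/S$, so that $\kappa=-(\log S)'$ almost everywhere. By (3), $S(t)\ge c\,tw(t)$ and $S(2t)\ge cS(t)$. Hence $\kappa(t)\le C/t$, and $\kappa(s)\asymp\kappa(t)$ for $t\le s\le2t$.

*Step 1: a damping factor.* For $\xi>0$ define the holomorphic function
$$Q(z)=\exp\Big(\frac12\int_1^\infty\frac{z^3}{z^2+t^2}\,\kappa(t)\,dt\Big).$$
It is at least $1$ on the positive axis. Partial fractions give $\frac2\xi\log|Q(z)|=\int_1^\infty k(t)\kappa(t)\,dt$, where
$$k(t)=1-\frac{t^2}2\Big(\frac1{|z-it|^2}+\frac1{|z+it|^2}\Big)\le\frac{|z|^2}{|z|^2+t^2}.$$
Let $\rho=\max\{1,|z|\}$ and $\tau=\rho^2\kappa(\rho)$. The range $t>2\rho$ contributes at most $C$, and $\int_1^{2\rho}\kappa=\log(S(1)/S(2\rho))$. Thus
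$$\frac2\xi\log|Q(z)|\le\log\frac{T^2}{S(\rho)}+C-\int_1^{2\rho}(1-k)\kappa\,dt .$$

We claim that the last integral, whose integrand is nonnegative, is at least $c\tau/(1+\xi)-C$. If $|\eta|<\max\{1,\xi\}$, then $\tau\le C\rho\le C(1+\xi)$ and the claim is trivial. Otherwise the interval $[|\eta|,|\eta|+\xi]$ lies in $[\max\{1,\rho/2\},2\rho]$. On it $1-k\ge t^2/(4\xi^2)$, so it contributes at least $c\tau/\xi$.

Together with Lemma 2(a), this gives
$$|H_Z(z)Q(z)|^{2/\xi}\le C\,T^2\tau\,e^{-c\tau/(1+\xi)} .$$
Maximizing over $\tau$ bounds the right side by $CT^2(1+\xi)$. Also $T^2\le\rho+S(\rho)$, so $T^2\tau\le\rho^2(\rho\kappa(\rho)+w(\rho))\le C\rho^2$. Therefore
$$|H_Z(z)Q(z)|\le\big(C\min\{\rho,\ T\sqrt{1+\xi}\}\big)^\xi .\tag{8}$$

*Step 2: Mellin inversion.* Let $B(z)=H_Z(z)Q(z)/(1+z)^5$, and for $s>0$ put
$$v(s)=\frac1{2\pi}\int_{\mathbb R}B(\xi+i\eta)\,s^{-\xi-i\eta}\,d\eta .$$
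By (8) and Cauchy's theorem, this does not depend on $\xi>0$. It is real because $B(\bar z)=\overline{B(z)}$. Mellin inversion gives $\int_0^\infty s^{z-1}v(s)\,ds=B(z)$ for $\xi>0$.

The first bound in (8), with $\xi\to0$ and with $\xi=3$, gives
$$|v(s)|\le C\min\{1,s^{-3}\}.\tag{9}$$
Let $L=C_1T$ with $C_1$ a large absolute constant. For $s\ge L$, the second bound in (8) with $\xi=2s^2/L^2$ gives $|v(s)|\le Ce^{-2s^2/L^2}$. Taking the geometric mean with (9), we get $|v(s)|\le Cs^{-3/2}e^{-s^2/L^2}$ for $s\ge L$. Hence
$$\int_0^\infty e^{s^2/(2L^2)}|v(s)|\,ds\le C.\tag{10}$$

*Step 3: the function $u$.* Let $\chi=\cos$ if $\Gamma$ is even and $\chi=\sin$ if $\Gamma$ is odd. Define
$$\phi(t)=\int_0^\infty\chi(st/L)\,e^{s^2/(2L^2)}v(s)\,ds,\qquad u(t)=\int_0^\infty\chi(st/L)\,v(s)\,ds .$$
Then $|\phi|\le C$ by (10), and $u=\phi\star\gamma$. For $n$ of the parity of $\Gamma$ we have $|u^{(n)}(0)|=L^{-n}|B(n+1)|$, which vanishes unless $n\in\Gamma$. The derivatives of the other parity vanish at $0$ by symmetry. Thus $u/C\in\mathcal U(\Gamma)$, and it suffices to prove the two lower bounds for $u$.

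Since $w(j+1)=e^{-4/j}$, we have $\Psi_Z(j+1)\ge cj$. Lemma 2(b) gives
$$|a_j|=\frac{|B(j+1)|}{j!\,L^j}\ge\frac{(cj)^{j+1}}{(j+2)^5\,j!\,L^j}\ge(c/T)^j .$$

Finally, $\int_0^\infty(\chi(t)-\chi(0))t^{-3/2}dt=\pm\sqrt{2\pi}$. Using $u(0)=0$, Fubini's theorem and Lemma 2(b),
$$\Big|\int_0^\infty u(Lt)\,t^{-3/2}dt\Big|=\sqrt{2\pi}\,|B(3/2)|\ge c .$$
By (9), $|u(Lt)|\le C\min\{1,t\}$. If $|u(Lt)|\le\varepsilon$ on $[0,A]$, the integral is therefore at most $C\sqrt\varepsilon+C/\sqrt A$ in modulus. Taking $A$ to be a large absolute constant forces $\varepsilon\ge c$. ∎

### B.3 The Gap and Its Consequences

**Proof of Theorem 1.** Let $h=f'\star\mu$ have the same derivatives as $g$ at the orders in $\Lambda$, and let $v$ be a unit vector. Then $u(t)=(g-h)(x+\sigma tv)$ equals $\phi\star\gamma$, where $\phi$ is the Gaussian average of $f-f'$ over the directions orthogonal to $v$. Thus $|\phi|\le1$ and $u^{(n)}(0)=0$ for $n\in\Lambda$.

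Conversely, given any such $\phi$, put
$$\tilde\phi(y)=\phi((y_1-x_1)/\sigma),\qquad f=\mathbf 1\{\tilde\phi>0\},\qquad f'=f-\tilde\phi .$$
Then $f$ is hard-label, $f'\in\mathcal F$, and $(g-h)(x+\delta)=u(\delta_1/\sigma)$. So $\Delta_\Lambda(r)$ is the supremum of $|u(t)|$ over all such $u$ and $|t|\le r$, whether or not $f$ must be hard-label.

Let $D_\Gamma(r)=\sup\{|u(t)|:u\in\mathcal U(\Gamma),\ 0\le t\le r\}$. Splitting $\phi$ into its even and odd parts gives
$$\max\{D_{\Gamma_e}(r),D_{\Gamma_o}(r)\}\le\Delta_\Lambda(r)\le D_{\Gamma_e}(r)+D_{\Gamma_o}(r).$$
It remains to estimate $D_\Gamma$, which is zero if $T=\infty$. Assume $T<\infty$, and let $C_0$ be the constant in Proposition 1.

If $C_0r/T\le1/2$, summing the Taylor series gives $D_\Gamma(r)\le2(C_0r/T)^j$. Always $D_\Gamma\le1$. Hence $D_\Gamma(r)\le\min\{1,2C_0r/T\}^j$.

For the lower bound, take $u$ from Proposition 2 and first let $r\le T/(4C_0)$. The entire function $q(z)=u(z)/z^j$ satisfies $|q|\le2(C_0/T)^j$ on $|z|\le2r$. Let $\omega$ be the harmonic measure at $0$ of the slit $[r/2,r]$ in this disc. By scaling, $\omega$ is an absolute constant in $(0,1)$. Subharmonicity of $\log|q|$ gives
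$$(c/T)^j\le|q(0)|\le\Big(\max_{[r/2,r]}|q|\Big)^{\omega}\big(2(C_0/T)^j\big)^{1-\omega}.$$
Thus $\max_{[r/2,r]}|q|\ge(c/T)^j$ with a smaller $c$, and so $D_\Gamma(r)\ge(cr/T)^j$. Since $D_\Gamma$ is non-decreasing, the same bound holds up to $r=CT$ after decreasing $c$ again. For $r\ge CT$, Proposition 2 gives $D_\Gamma(r)\ge c$. ∎

**Proof of Corollary 1.** (a) Truncating $\Lambda$ at $k$ leaves both weights unchanged on $[0,k]$. If $T_\Lambda=\infty$, the truncated reach therefore tends to infinity and the gap tends to zero. If $T_\Lambda<\infty$, then $\Delta_{\Lambda\cap[0,k]}(r)\ge\Delta_\Lambda(r)>0$ for all $k$.

(b) If a periodic set keeps a fraction $\theta$ of a parity class, the corresponding weight is $\Theta(t^{-2(1-\theta)})$. Its integral diverges exactly when $\theta\ge1/2$. In the random case, let $X_n$ indicate that $n$ is kept. The series $\sum(X_n-\theta)/n$ converges almost surely over each parity class, so the same estimate holds.

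After truncation at $k$, the weight is $\Theta(w(k)k^2/t^2)$ for $t>k$. Integrating gives the entries of Table 1.

(c) Let $k_0=4$ and $k_{l+1}=k_l2^{k_l}$. On the block $(k_l,k_{l+1}]$, keep the orders $n\equiv0\pmod4$ if $l$ is even and $n\equiv1\pmod4$ if $l$ is odd. Together with $0$, this set has density $1/4$.

On each block, the weight of the parity being sampled satisfies $w(t)\ge c\,w(k_l)k_l/t\ge c/(k_lt)$. The block thus adds at least $c$ to its integral, so both integrals diverge.

Conversely, if $\Lambda$ has upper density $\theta<1/4$, then (2) and partial summation give $w(t)\le t^{-2+4\theta+o(1)}$ for both parities. This is integrable. ∎

**Proof of Corollary 2.** The first claim follows from $\Delta_\Lambda(r)\le Cr/T_\Lambda$.

For the second, assume $T_\Lambda<\infty$. Take $\phi$ and $c\le1$ from Proposition 2, for the parity that attains $T_\Lambda$. The constant $f=1/2+c/4$ has the feasible competitors $f\pm\phi/4$, with $\phi$ applied to $(y_1-x_1)/\sigma$. One of them smooths to a value at most $1/2$ within distance $C\sigma T_\Lambda$ of $x$.

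For the third, (2) shows that the reciprocals of the positive retained orders of one parity sum to at most $\frac12\log(2|\Lambda|)+1$. Hence $w(t)\le\min\{1,C|\Lambda|^2/t^2\}$, whose integral is at most $C|\Lambda|$. For $\Lambda=\{0,\dots,k\}$ we have $w=1$ on $[0,k+1)$, so $T_\Lambda\ge\sqrt{|\Lambda|}$. ∎

**Proof of Corollary 3.** Let $k_0=2$ and $k_{l+1}=k_l^3$. Assign to each block $(k_l,k_{l+1}]$ a direction from a countable dense subset of the sphere, using every direction infinitely often. Let $v_n$ be the direction of the block containing $n$, and choose $v_1,v_2$ arbitrarily.

Suppose that $g,h\in\mathcal G$ have the same data, and fix one of the directions. On each of its blocks no order is skipped, so both weights are constant there and at least $ck_l^{-2}$. Both integrals therefore diverge. By Proposition 1, $g=h$ on the line through $x$ in that direction. These lines are dense, so $g=h$. ∎

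## C Proofs for Certification From Magnitudes

We first work at $x=0$ with $\sigma=1$, so that $\partial^\alpha g(0)=\hat f(\alpha):=\mathbb E[f(W)\mathrm{He}_\alpha(W)]$. Let $A_i$ average over coordinate $i$ with respect to $\gamma$, and let $R_i$ act on functions by reflecting that coordinate. Put
$$P^i_0=A_i,\qquad P^i_1=\tfrac12(I-R_i),\qquad P^i_2=\tfrac12(I+R_i)-A_i .$$
These operators keep the Hermite coefficients with $\alpha_i$ zero, odd, and positive even, respectively. The products $P_s=\prod_iP^i_{s_i}$, for $s\in\{0,1,2\}^d$, sum to the identity and preserve boundedness.

**Lemma 4.** *If $\phi$ and $\psi$ are nonzero bounded functions in the range of the same $P_s$, then $\hat\phi(\alpha)\hat\psi(\alpha)\ne0$ for some $\alpha$.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Let $\phi_n(y')=\mathbb E[\phi(W_1,y')\mathrm{He}_n(W_1)]$ and $\Gamma=\{n:\phi_n\ne0\}$. Define $\psi_n$ and $\Gamma'$ in the same way. The functions $\phi_n,\psi_n$ are bounded and lie in the range of $P_{(s_2,\dots,s_d)}$. By the induction hypothesis, it suffices to find $n\in\Gamma\cap\Gamma'$.

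If $s_1=0$, both sets equal $\{0\}$. Otherwise they consist of positive integers of the same parity. For some $\beta$, the bounded function $y_1\mapsto\mathbb E[\phi(y_1,W')\mathrm{He}_\beta(W')]$ is nonzero, and its Hermite coefficients are supported on $\Gamma$. Proposition 1 gives $T(\Gamma)<\infty$, and likewise $T(\Gamma')<\infty$. If the two sets were disjoint, then (3) would give
$$w_\Gamma(t)+w_{\Gamma'}(t)\ge2\sqrt{w_{\Gamma\cup\Gamma'}(t)}\ge c/t\qquad(t\ge1),$$
which is not integrable. ∎

**Proof of Theorem 2.** (a) Write $h=f'\star\mu$. If $f$ is almost everywhere constant, then $g\equiv1$, and $h(x)=1$ forces $h\equiv1$.

Otherwise, since $\mathbb R^d$ is connected, there is a point $b$ such that $f$ takes both values on sets of positive measure in every neighborhood of $b$. Let $\mathcal B$ be the boundary of $\{f=1\}$. The function $f$ is locally constant off $\mathcal B$.

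*The exceptional inputs.* Fix a nonempty $J$ and $i\in J$. As $x_i$ varies, the point $x+R_J(b-x)$ moves along an axis-parallel line. By transversality and Fubini's theorem, for almost every $x$ none of these points lies in $\mathcal B$. Fix such an $x$, and normalize to $x=0$ and $\sigma=1$. Then
$$R_Jb\notin\mathcal B\quad\text{for all }J\ne\emptyset.\tag{11}$$

*The competitor is hard-label.* Parseval's identity and the case $\alpha=0$ give $\mathbb Ef'^2=\mathbb Ef^2=\mathbb Ef=\mathbb Ef'$. Since $0\le f'\le1$, it follows that $f'\in\{0,1\}$ almost everywhere.

*Reduction to finitely many signs.* The functions $f+f'$ and $f-f'$ have disjoint Hermite supports. By Lemma 4, each $P_s$ annihilates at least one of them. Hence $f'=\sum_s\epsilon_sP_sf$ for some signs $\epsilon_s$.

By transversality and dominated convergence, each $A_if$ is continuous. The operators $A_i,R_i$ commute and preserve bounded continuous functions. When we expand the $P_s$, every term containing some $A_i$ is therefore continuous. So, almost everywhere,
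$$f'=\sum_Jc_J\,f\circ R_J+\psi,\qquad c_J=2^{-d}\sum_{s\in\{1,2\}^d}\epsilon_s\prod_{i\in J}(-1)^{s_i},$$
with $\psi$ continuous. The $c_J$ are the Fourier coefficients of a $\pm1$-valued function on a discrete cube, so $\sum_Jc_J^2=1$.

*Comparing jumps.* Fix $J$. By (11), every $f\circ R_I$ with $I\ne J$ is constant near $R_Jb$. Near this point, $f'=c_J\,f\circ R_J+\psi_J$ almost everywhere, with $\psi_J$ continuous. Approach $R_Jb$ through points where $f\circ R_J=0$, and then through points where it equals $1$, avoiding the exceptional null sets. This shows that both $\psi_J(R_Jb)$ and $c_J+\psi_J(R_Jb)$ lie in $\{0,1\}$. Thus $c_J$ is an integer.

Since $\sum_Jc_J^2=1$, one $c_J$ equals $\pm1$ and the rest vanish. Then $\psi$ is continuous and almost everywhere integer-valued, so it is constant. As $f$ takes both values, either $f'=f\circ R_J$ or $f'=1-f\circ R_J$. The second option contradicts $\mathbb Ef'=\mathbb Ef>1/2$.

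(b) Suppose that no $k$ works. For each $k$ there are then $f_k\in\mathcal F$ and $\delta_k\in K$ such that $h_k=f_k\star\mu$ matches the magnitudes up to order $k$ within $O(1/k)$, and $h_k(x+\delta_k)\le1/2+1/k$.

Pass to a subsequence along which $f_k\to f'$ weak-$*$ in $L^\infty$ and $\delta_k\to\delta\in K$. Derivatives of smoothed functions are integrals against $L^1$ kernels, so $h=f'\star\mu$ matches all the magnitudes exactly. The $h_k$ are uniformly Lipschitz, so $h(x+\delta)\le1/2$. By (a), however, $h(x+\delta)=g(x+R_J\delta)>1/2$, since $R_J\delta\in K$. ∎

## D Theoretical Case Study: The XOR Classifier

Let $d=2$, $\sigma=1$ and $f(y)=\mathbf 1\{y_1y_2>0\}$. At an input $x$ with $0<x_1\le x_2$, the true $\ell_p$ radius is $x_1$ for every $p$.

**Proposition 3.** *For every such $x$ there is $h\in\mathcal G$ with $|\partial^\alpha h(x)|=|\partial^\alpha g(x)|$ for all $\alpha$, whose $\ell_p$ radius at $x$ is smaller than $x_1$ for every $p>1$.*

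*Proof.* Put $a_i^\pm=\operatorname{sign}(x_i\pm y_i)$. Then $2f(x+y)-1=a_1^+a_2^+$ almost everywhere. Define $f'$ by
$$2f'(x+y)-1=\tfrac12(a_1^++a_1^-)\,a_2^++\tfrac12(a_1^+-a_1^-)\,a_2^- .$$
Almost everywhere exactly one of the two terms is nonzero, so $f'$ is hard-label.

Let $e_i$ and $o_i$ be the even and odd parts of $\delta_i\mapsto2\Phi(x_i+\delta_i)-1$, where $\Phi$ is the standard normal CDF. Smoothing gives
$$2g(x+\delta)-1=(e_1+o_1)(e_2+o_2),\qquad h(x+\delta)=g(x+\delta)-o_1o_2 .$$
Thus $\partial^\alpha h(x)=-\partial^\alpha g(x)$ when both entries of $\alpha$ are odd, and the derivatives agree otherwise.

At $\delta=(-x_1,0)$ we have $h=1/2$ and $\partial_2h=-o_1(-x_1)\,o_2'(0)>0$. For $p>1$, the $\ell_p$ sphere of radius $x_1$ is tangent to the second coordinate direction at this point. So $h<1/2$ somewhere on the sphere, and by continuity also inside it. ∎

Hence transversality cannot be removed from Theorem 2. Now rotate both classifiers and the input by $45^\circ$. This makes $f$ transversal, while preserving the $\ell_2$ radii and the Frobenius norms of all derivative tensors. Those norms therefore fail to give the exact $\ell_2$ radius on an open set of inputs, although the entrywise magnitudes give it at almost every input.
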